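\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Mean Field LQG Games of Forward-Backward SDEs\\ in Which the Noises of the Other Agents Are Priced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the scalar forward-backward large-population game of Huang, Wang and Xiao when the backward drift of agent $i$ also depends on its martingale integrands $z_{i1},\dots,z_{iN}$, as it does for a hedging cost or a nonlinear expectation. We assume that the control acts nondegenerately, and we treat two classes of Lipschitz generators which include a constant market price of risk and $\kappa$-ignorance. For these classes the off-diagonal integrands can change the limiting game, and they enter it only through two asymptotic slopes. Every deterministic limit of the state-average along open-loop $\epsilon$-Nash equilibria, $\epsilon\to0$, solves a corrected consistency condition. The converse also holds, under an orthogonality condition if a slope is finite and positive. For the generator $\theta z_{ii}+\sum_{j\ne i}h(z_{ij})$ there are four limiting games, according to the signs taken by $h$, and under weak coupling all approximate equilibria converge. If the initial states are unbounded in both directions and affect the initial backward value, then decentralized strategies can be asymptotically Nash for this generator only when $h\equiv0$.
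\end{abstract}

\noindent{\bf Key words:} Asymptotic arbitrage, Consistency condition, Decentralized control, $\epsilon$-Nash equilibrium, Forward-backward stochastic differential equation, Mean field game.

\section{Introduction}

Mean field games \cite{hmc06,ll} replace a large population of weakly coupled agents by one agent who faces a deterministic environment. Two kinds of theorem justify this. First, a solution of the limiting game yields decentralized strategies, in which each agent uses only its own data, and these form an $\epsilon$-Nash equilibrium. Second, open-loop approximate equilibria converge to solutions of the limiting game, understood in a weak sense \cite{Fischer,Lacker}. Both reflect the fact that the private noise of one agent is of almost no use to another.

Huang, Wang and Xiao \cite{HWX} proved a theorem of the first kind for linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations (FBSDEs). Their cost adds to a tracking term the square of the initial backward value $y_i(0)$, which they interpret as a hedging deposit or a nonlinear expectation. They also point out that adaptedness forces the backward equation of agent $i$ to carry an integrand $z_{ij}$ for every noise $W_j$ in the population. Their backward drift does not contain these integrands. Under either interpretation, however, it usually does: a market price of risk contributes a multiple of $\sum_jz_{ij}$ \cite{KPQ}, and $\kappa$-ignorance contributes a multiple of $\sum_j|z_{ij}|$ \cite{CE}. We therefore ask: \emph{if the off-diagonal integrands are priced, what is the limiting game, and are decentralized strategies still approximately Nash?}

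To our knowledge this question has not been studied. The constrained game of \cite{ZL} has no $z$ in its drift. In the recent general theory of forward-backward mean field games \cite{ZH}, the drift contains the integrand of the agent's own noise only. The same is true of the backward propagation of chaos in \cite{LT}; see \cite{GHW} for sharp rates in that subject. The work closest in spirit is \cite{DL}. There an entropy-penalized adversary distorts the law of large numbers, and the mean field strategies remain approximately Nash in two associated finite games. A failure of the $\epsilon$-Nash property for a different reason, absorption with degenerate noise, is given in \cite{CF}.

Our results hold under the assumptions (H1)--(H3) of Section 2 and can be summarized as follows.
\begin{itemize}
\item[(i)] The off-diagonal part of the generator enters the limit only through two slopes $s_-,s_+\in[0,\infty]$. Every deterministic limit of the state-average along approximate equilibria solves a corrected consistency condition. Under the orthogonality condition (H4), every solution is such a limit (Theorem \ref{main}). The coupling need not be small.
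\item[(ii)] For $\theta z_{ii}+\sum_{j\ne i}h(z_{ij})$, with any Lipschitz $h$ vanishing at $0$, the penalty $y^2$ on the deposit becomes
\[
y^2,\qquad (y^+)^2,\qquad (y^-)^2,\qquad 0,
\]
according as $h\equiv0$, $\ 0\not\equiv h\ge0$, $\ 0\not\equiv h\le0$, or $h$ takes both signs. The size of $h$ plays no role. Under weak coupling all approximate equilibria converge to this limit (Theorem \ref{conv}).
\item[(iii)] Suppose the own noise is priced linearly, and the initial states are unbounded in both directions and affect the deposit. Then decentralized approximate equilibria exist if and only if $s_-=s_+=0$ and the consistency condition is solvable (Theorem \ref{decentral}). They can fail to exist even when the Euclidean Lipschitz constant of the generator does not depend on $N$.
\item[(iv)] The corrected consistency condition is in general nonlinear, and it can have exactly two solutions (Theorem \ref{cc} and Remark \ref{two}).
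\end{itemize}

The mechanism is that an agent can move its deposit by betting on the noises of the others. For a linear pricing rule this is the asymptotic arbitrage of large financial markets \cite{KK}, and Lemma \ref{pump} is a nonlinear version of that idea. We also borrow the view of a backward equation as a forward equation controlled by $z$ \cite{KZ}, and the completion of squares of backward LQ control \cite{LZ}. The main difficulty is that the Euclidean Lipschitz constant of the generator may be of order $\sqrt N$, so the stability estimate used in \cite{HWX} loses a factor exponential in $N$. We replace it by an exact change of control, Lemma \ref{steer}, whose constants do not depend on $N$.

Section 2 sets up the game and defines the slopes. Section 3 solves the problem with frozen state-average, and Section 4 studies the consistency condition. The three main theorems are stated and proved in Section 5. Section 6 lists what remains open.

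\section{Problem formulation}

Fix $T>0$ and $N\ge2$. Let $W=(W_1,\dots,W_N)$ be a standard Brownian motion and let $x_{10},\dots,x_{N0}$ be the initial states. Let $\mathcal F_t$ be the augmented filtration generated by all of these, and $\mathcal F^i_t$ the one generated by $(x_{i0},W_i)$. The space $\U$ consists of the real $\mathcal F_t$-progressive processes with $\|u\|^2=\E\int_0^Tu^2dt<\infty$. A control or random variable of agent $i$ is called \emph{individual} if it is a functional of $(x_{i0},W_i)$ which does not depend on $i$ or $N$.

For $z=(z^1,\dots,z^N)\in\mathbb R^N$ we write $|z|$ for the Euclidean norm and $|z|_p$ for the $\ell^p$ norm. The canonical basis is $\e_1,\dots,\e_N$, and $\mathbb H_i=\{z:z^i=0\}$. When agent $i$ is under discussion, $z^\perp=z-z^i\e_i$.

Given a profile $u=(u_1,\dots,u_N)\in\U^N$, the states of agent $i$ satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
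dx_i&=\big(Ax_i+Bu_i+Fx^{(N)}\big)dt+\sigma x_i\,dW_i, & x_i(0)&=x_{i0},\\
-dy_i&=\big(Cy_i+Du_i+Hx_i+Lx^{(N)}+g_i(z_i)\big)dt-z_i\cdot dW,\quad & y_i(T)&=Kx_i(T),
\end{aligned}\right.
\end{equation}
where $x^{(N)}=\frac1N\sum_jx_j$ and $z_i=(z_{i1},\dots,z_{iN})$. Its cost is
\begin{equation}\label{cost}
J_i(u)=\frac12\Big\{Q\|x_i-Sx^{(N)}-\eta\|^2+R\|u_i\|^2+N_0\,\E\,y_i(0)^2\Big\}.
\end{equation}
All coefficients are real constants, with $Q\ge0$, $R>0$ and $N_0>0$. We call the $\mathcal F_0$-measurable variable $y_i(0)$ the \emph{deposit}. The generator $g_i=g_i^N:\mathbb R^N\to\mathbb R$ may depend on $N$. The model of \cite{HWX} is the case $g_i\equiv0$. We assume:
\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d., square integrable and independent of $W$. Their law does not depend on $N$ and has mean $x_0$.
\item[(H2)] $D+KB\ne0$. Moreover $g_i(0)=0$ and $|g_i(z)-g_i(z')|\le\ell|z-z'|_1$, with $\ell$ independent of $i$ and $N$.
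\end{description}

\begin{definition}\label{slope}
The generators have upward slope $s_+=\infty$ if there are $a_i=a_i^N\in\mathbb H_i$ with
\[
\min_{1\le i\le N}\frac{g_i(a_i)}{(1+|a_i|)\sqrt{\log(e+|a_i|)}}\longrightarrow\infty\qquad(N\to\infty).
\]
They have upward slope $s_+\in[0,\infty)$ if there are numbers $s_+^N\ge0$, $s_+^N\to s_+$, such that $g_i(z)\le s_+^N|z|$ on $\mathbb H_i$ and if, in the case $s_+>0$, equality holds on a ray $\{r\nu_i^+:r\ge0\}$, where $\nu_i^+$ is a unit vector of $\mathbb H_i$. The downward slope $s_-$, with $s_-^N$ and $\nu_i^-$, is the upward slope of the generators $-g_i$.
\end{definition}

\begin{description}
\item[(H3)] One of the following holds.

(H3a) $g_i(z)=\theta z^i+g_i(z^\perp)$ for a constant $\theta$, and both slopes exist.

(H3b) $g_i(r\e_i)=f(r)$ with $f$ independent of $i$ and $N$, and $s_+=\infty$. In addition, either $s_-=\infty$, in which case we put $\Pi(y)=0$; or $f$ is convex and $g_i(z)\ge f(z^i)$ for all $z$, in which case we put $\Pi(y)=y^+$.
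\end{description}
Assumptions (H1)--(H3) are in force throughout. The next one is used only where stated, and it is void when $s_\pm\in\{0,\infty\}$.
\begin{description}
\item[(H4)] $N^{-2}\sum_{i,j}|\nu_i^{\varsigma}\cdot\nu_j^{\varsigma'}|\to0$ for all signs $\varsigma,\varsigma'$ whose slopes are finite and positive.
\end{description}

\begin{remark}\label{examples}\rm
Let $h$ be Lipschitz with $h(0)=0$, and let $k>0$.

(1) The generator $\theta z^i+\sum_{j\ne i}h(z^j)$ satisfies (H3a). If $h(r)>0$ for some $r$, then $a_i=r\sum_{j\ne i}\e_j$ shows that $s_+=\infty$; otherwise $s_+=0$. Likewise $s_-=\infty$ if $h$ takes a negative value, and otherwise $s_-=0$. The choice $h(r)=\theta r$ is a constant market price of risk.

(2) The generator $k|z^\perp|_p$ satisfies (H3a) with $s_-=0$. For $1\le p<2$ we have $s_+=\infty$. For $p\ge2$ we have $s_+=k$, and (H4) holds with $\nu_i^+=\e_{i+1}$, indices taken modulo $N$.

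(3) The generator $\sum_{j=1}^Nh(z^j)$ satisfies (H3b) if $h$ takes both signs, or if $h$ is convex, nonnegative and not identically zero. So does $k|z|_p$ for $1\le p<2$. The case $p=1$ is the $\kappa$-ignorance of \cite{CE}.
\end{remark}

\noindent\textbf{Problem (I).} Find the profiles $u\in\U^N$ for which each $u_i$ minimizes $J_i(\cdot,u_{-i})$ over $\U$ up to an error vanishing as $N\to\infty$, and describe their limits.

\medskip
Put $\varkappa=|F|+|L|+|S|$. The letter $c$ denotes constants depending only on $A,B,C,D,H,K,\sigma,Q,R,N_0,T,\ell$ and an upper bound for $\varkappa$. Constants $c'$ may depend on all fixed data, but not on $i$ or $N$. All limits as $N\to\infty$ are uniform in $i$. We use the standard existence, uniqueness and comparison theorems for Lipschitz BSDEs, and their $L^2$ estimate, whose constant depends only on $T$ and the Euclidean Lipschitz constant \cite{KPQ,PP}.

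\section{The Limiting Control Problem}

For agent $i$, a control $u\in\U$ and an \emph{input} $M\in\U$, consider
\begin{equation}\label{input}
\left\{\begin{aligned}
dx&=(Ax+Bu+FM)dt+\sigma x\,dW_i, & x(0)&=x_{i0},\\
-dy&=\big(Cy+Du+Hx+LM+g_i(z)\big)dt-z\cdot dW,\quad & y(T)&=Kx(T).
\end{aligned}\right.
\end{equation}
The true system has $M=x^{(N)}$. In this section we fix a deterministic $m\in C([0,T])$ and call \eqref{input} with $M=m$ the \emph{frozen} system. Its cost is
\[
\bar J_i(u)=\bar J_i^0(u)+\frac{N_0}2\E\,y(0)^2,\qquad \bar J_i^0(u)=\frac Q2\|x-Sm-\eta\|^2+\frac R2\|u\|^2.
\]

\noindent\textbf{Problem (II).} Minimize $\bar J_i$ over $\U$, asymptotically as $N\to\infty$.

\medskip
This problem still depends on $N$, because the agent observes all the noises. We begin with two changes of control.

\begin{lemma}\label{steer}
Let $(x,y,z)$ solve \eqref{input} for $(u,M)$, and let $\delta\in\U$. Let $(p,q,r)$ be square integrable progressive processes with
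\begin{equation}\label{peq}
-dp=\big[Cp+g_i(z+q)-g_i(z)+r\big]dt-q\cdot dW,\qquad p(T)=0.
\end{equation}
Define $(\chi,\mu)$ by $d\chi=(A\chi+B\mu+F\delta)dt+\sigma\chi\,dW_i$, $\chi(0)=0$, and
\begin{equation}\label{mu}
(D+KB)\mu=r-(H+KA+KC)\chi-(L+KF)\delta-\big[g_i(z+q+K\sigma\chi\e_i)-g_i(z+q)\big].
\end{equation}
Then the solution of \eqref{input} for $(u+\mu,M+\delta)$ has forward state $x+\chi$ and deposit $y(0)+p(0)$. For $t\le T$,
\begin{equation}\label{steerest}
\E\chi(t)^2+\E\int_0^t\mu^2dt'\le c\,\E\int_0^t\big(r^2+\varkappa^2\delta^2\big)dt'.
\end{equation}
\end{lemma}
{\it Proof.} The bracket in \eqref{mu} vanishes at $\chi=0$ and is $\ell|K\sigma|$-Lipschitz in $\chi$. Thus $\chi$ solves a Lipschitz SDE, and Gronwall's inequality gives \eqref{steerest}. Put
\[
x'=x+\chi,\qquad y'=y+K\chi+p,\qquad z'=z+q+K\sigma\chi\e_i.
\]
Then $y'(T)=Kx'(T)$, the martingale part of $dy'$ is $z'\cdot dW$, and the drift of $-dy'$ is
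\[
C(y+p)+Du+Hx+LM+g_i(z+q)+r-K(A\chi+B\mu+F\delta).
\]
By \eqref{mu} this equals $Cy'+D(u+\mu)+Hx'+L(M+\delta)+g_i(z')$. The claim follows by uniqueness. \hfill$\Box$

\begin{lemma}\label{pump}
Suppose $s_+=\infty$. Let $u\in\U$ be individual, with frozen deposit $y(0)$, and let $\Delta\ge0$ be a fixed square integrable function of $x_{i0}$. Then there is $\hat u\in\U$ with frozen deposit $y(0)+\Delta$ and $\|\hat u-u\|\to0$. If $s_-=\infty$, the same holds for $\Delta\le0$.
\end{lemma}
{\it Proof.} By (H3), the restriction of $g_i$ to $\mathbb R\e_i$ does not depend on $i$ or $N$. Hence the frozen solution for $u$ has $z=z^i\e_i$ with $z^i$ individual. Take $a_i$ from Definition \ref{slope} and set
\[
X(t)=\Delta-\int_0^te^{Ct'}\big[g_i(z+a_i)-g_i(z)\big]dt'+\int_0^te^{Ct'}a_i\cdot dW,\qquad \varrho=\inf\{t:X(t)=0\}\wedge\frac T2 .
\]
The processes
\[
p(t)=e^{-Ct}X(t\wedge\varrho)\min\Big\{1,\frac{2(T-t)}T\Big\},\quad q(t)=a_i1_{\{t<\varrho\}},\quad r(t)=\frac2Te^{-Ct}X(\varrho)1_{\{t>T/2\}}
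\]
satisfy \eqref{peq} and $p(0)=\Delta$. Lemma \ref{steer} with $\delta=0$ gives a control $\hat u$ with the required deposit and $\|\hat u-u\|^2\le c\,\E X(\varrho)^2$.

We have $0\le X(\varrho)\le X(T/2)^+$ and $g_i(z+a_i)-g_i(z)\ge g_i(a_i)-2\ell|z^i|$. Let $c_1=\frac12\int_0^{T/2}e^{Ct}dt$ and $\Delta'=\Delta+2\ell\int_0^Te^{Ct}|z^i|dt$. Then
\[
X(\varrho)\le\big(\Delta'-c_1g_i(a_i)\big)^++\big(|a_i|\mathcal N-c_1g_i(a_i)\big)^+,
\]
where $\mathcal N$ is a centered Gaussian variable of fixed variance. For large $N$ it follows that
\begin{equation}\label{pumpest}
\|\hat u-u\|^2\le c\,\E\big[\big(\Delta'-c_1g_i(a_i)\big)^+\big]^2+c|a_i|^2\exp\Big(-\frac{g_i(a_i)^2}{c|a_i|^2}\Big).
\end{equation}
The variable $\Delta'$ is square integrable and its law is fixed. Both terms therefore tend to zero by Definition \ref{slope}. The downward case is symmetric. \hfill$\Box$

\medskip
We now define the limiting value $V(m)$, the limiting deposit $y_i^*$ and the set $\mathcal O_i$ of limiting optimal controls.

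\medskip\noindent\emph{Case} (H3a). Write $\mathbb A=A-R^{-1}B^2\beta$ and $\varphi=B\zeta+D$, where
\begin{equation}\label{odes}
\left\{\begin{aligned}
&\dot\beta+(2A+\sigma^2)\beta-R^{-1}B^2\beta^2+Q=0, &&\beta(T)=0,\\
&\dot\zeta+(\mathbb A+C+\theta\sigma)\zeta+H-R^{-1}BD\beta=0, &&\zeta(T)=K,\\
&\dot\gamma+\mathbb A\gamma+(F\beta-QS)m-Q\eta=0, &&\gamma(T)=0,\\
&\dot\tau+C\tau-R^{-1}B\varphi\gamma+(F\zeta+L)m=0, &&\tau(T)=0.
\end{aligned}\right.
\end{equation}
The first equation is a standard Riccati equation and the others are linear. For $\theta=0$ they appear in \cite{HWX}. Note that $\varphi(T)\ne0$, and that $\beta,\zeta,\varphi$ do not depend on $m,F,L,S$. For a solution of \eqref{input} put
\[
v=u+R^{-1}B(\beta x+\gamma),\qquad w=y-\zeta x-\tau,\qquad \tilde z=z-\sigma\zeta x\e_i,\qquad Y_i=\zeta(0)x_{i0}+\tau(0).
\]
Then $y(0)=Y_i+w(0)$, and It\^o's formula gives
\begin{equation}\label{weq}
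-dw=\big[Cw+\varphi v+(F\zeta+L)(M-m)+g_i(\tilde z)\big]dt-\tilde z\cdot dW,\qquad w(T)=0.
\end{equation}
In the frozen system $u\mapsto v$ is an affine bijection of $\U$, and both it and its inverse are $c$-Lipschitz. It\^o's formula for $\frac12\beta x^2+\gamma x$ gives
\begin{equation}\label{square}
\bar J_i^0(u)=V_0+\frac R2\|v\|^2,
\end{equation}
where $V_0=\frac12\beta(0)\E x_{10}^2+\gamma(0)x_0+\int_0^T\big[F\gamma m-\frac{B^2}{2R}\gamma^2+\frac Q2(Sm+\eta)^2\big]dt$. For $0\le s<\infty$ define
\[
\xi_s(t)=\frac1R\int_t^Te^{(2C+\theta^2+s^2)(t'-t)}\varphi(t')^2dt',\qquad n(s)=\frac{N_0}{1+N_0\xi_s(0)},
\]
and let $n(\infty)=0$. Set
\begin{equation}\label{Lambda}
\Lambda(Y)=n(s_-)Y^+-n(s_+)Y^-,\qquad y_i^*=\frac{\Lambda(Y_i)}{N_0},\qquad V(m)=V_0+\frac12\E\big[Y_i\Lambda(Y_i)\big].
\end{equation}
Let $(s_i,s_i^N)$ equal $(s_-,s_-^N)$ on $\{Y_i\ge0\}$ and $(s_+,s_+^N)$ on $\{Y_i<0\}$, so that $\Lambda(Y_i)=n(s_i)Y_i$.

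A \emph{direction} is a progressive process $\nu$ with values in the unit sphere of $\mathbb H_i$. Put $W^\nu=\int_0^\cdot\nu\cdot dW$. By L\'evy's theorem, $(W_i,W^\nu)$ is a planar Brownian motion independent of $\mathcal F_0$. Define
\[
\lambda_i^{s,\nu}(t)=\Lambda(Y_i)\exp\Big\{\Big(C-\frac{\theta^2+s^2}2\Big)t+\theta W_i(t)+sW^\nu(t)\Big\},
\]
read as zero on $\{s_i=\infty\}$. Let $u_i^\nu$ be the control with $v=-R^{-1}\varphi\lambda_i^{s_i,\nu}$, that is,
\begin{equation}\label{opt}
u_i^\nu=-R^{-1}\big(B\beta x+B\gamma+\varphi\lambda_i^{s_i,\nu}\big).
\end{equation}
The set $\mathcal O_i$ consists of these controls, as $\nu$ ranges over all directions. If $s_\pm\in\{0,\infty\}$, it has a single element, which is individual.

\medskip\noindent\emph{Case} (H3b). Let $y^f(0;u)$ be the frozen deposit computed with $f(z^i)$ in place of $g_i(z)$, and put
\[
I(u;m)=\bar J_i^0(u)+\frac{N_0}2\E\,\Pi\big(y^f(0;u)\big)^2 .
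\]
The map $u\mapsto y^f(0;u)$ is $c$-Lipschitz into $L^2$. If $f$ is convex, then so is this map, by comparison. Hence $I-\frac R2\|\cdot\|^2$ is convex and continuous. So $I$ has a unique minimizer $u_i^*$, and with $V(m)=\min I$,
\begin{equation}\label{strong}
I(u;m)\ge V(m)+\frac R2\|u-u_i^*\|^2 .
\end{equation}
This minimizer is individual. Indeed, conditioning on $\mathcal F_T^i$ preserves adaptedness, commutes with the $dt$ and $dW_i$ integrals, and removes the other stochastic integrals. By Jensen's inequality it does not increase $\bar J_i^0$. For convex $f$, Jensen's inequality and comparison also give $y^f(0;\E[u|\mathcal F^i_T])\le\E[y^f(0;u)|\mathcal F^i_T]$. Thus conditioning does not increase $I$. We put $\mathcal O_i=\{u_i^*\}$ and $y_i^*=\Pi(y^f(0;u_i^*))$.

\medskip
In both cases the frozen forward states of all elements of $\mathcal O_i$ have the same law, which does not depend on $i$ or $N$. We denote their mean at time $t$ by $(\T m)(t)$.

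\begin{proposition}\label{frozen}
There are numbers $\rho_N\to0$, depending on $m$, with the following properties.
\begin{itemize}
\item[\rm(i)] For every $u\in\U$, with frozen deposit $y(0)$, there is $u^*\in\mathcal O_i$ such that
\[
\|u-u^*\|^2+\E|y(0)-y_i^*|^2\le c\big(\bar J_i(u)-V(m)+\rho_N\big).
\]
\item[\rm(ii)] There are $\hat u_i\in\U$ and $u_i^*\in\mathcal O_i$ with $\bar J_i(\hat u_i)\le V(m)+\rho_N$ and $\|\hat u_i-u_i^*\|^2\le\rho_N$.
\item[\rm(iii)] Under {\rm(H4)}, the frozen states $\hat x_i$ of these $\hat u_i$ satisfy $\|\frac1N\sum_i\hat x_i-\T m\|\to0$.
\end{itemize}
\end{proposition}
{\it Proof.} By uniqueness, the solution of \eqref{input} on an event of $\mathcal F_0$ depends only on the control on that event. We may therefore construct controls separately on such events.

\emph{Step 1:} (i) \emph{under} (H3a). Choose $\nu=-z^\perp/|z^\perp|$ on $\{Y_i\ge0\}$ and $\nu=z^\perp/|z^\perp|$ on $\{Y_i<0\}$, using any fixed unit vector of $\mathbb H_i$ where $z^\perp=0$. Let $\lambda=\lambda_i^{s_i^N,\nu}$. By Definition \ref{slope}, $\lambda\,[g_i(z^\perp)-s_i^N\nu\cdot z^\perp]\ge0$. Apply It\^o's formula to $\lambda w$. The local martingale is a martingale, since $\sup|\lambda|$, $\sup|w|$ and $\tilde z$ are square integrable. We obtain
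\[
\E[\lambda(0)w(0)]=\E\int_0^T\lambda\big[\varphi v+g_i(z^\perp)-s_i^N\nu\cdot z^\perp\big]dt\ge\E\int_0^T\lambda\varphi v\,dt .
\]
Since $\lambda(0)=N_0y_i^*$, we also have
\[
\frac{N_0}2y(0)^2=\frac{N_0}2|y(0)-y_i^*|^2+\lambda(0)\big(Y_i+w(0)\big)-\frac{\lambda(0)^2}{2N_0}.
\]
Together with \eqref{square}, these give
\[
\bar J_i(u)\ge V_0+\E\Big[\lambda(0)Y_i-\frac{\lambda(0)^2}2\Big(\frac1{N_0}+\xi_{s_i^N}(0)\Big)\Big]+\frac R2\|v+R^{-1}\varphi\lambda\|^2+\frac{N_0}2\E|y(0)-y_i^*|^2 .
\]
Because $1/N_0+\xi_s(0)=1/n(s)$, the sum of the first two terms tends to $V(m)$. Moreover $\|\lambda-\lambda_i^{s_i,\nu}\|\to0$. Neither of these errors depends on $\nu$, so (i) holds with $u^*=u_i^\nu$.

\emph{Step 2:} (ii) \emph{under} (H3a). On $\{0<s_i<\infty\}$ let $s=s_i^N$, and let $\nu_i=-\nu_i^-$ if $Y_i\ge0$ and $\nu_i=\nu_i^+$ if $Y_i<0$. Elsewhere let $s=0$ and let $\nu_i$ be any fixed unit vector of $\mathbb H_i$. Put $u_i^*=u_i^{\nu_i}$ and $\lambda=\lambda_i^{s,\nu_i}$.

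On $\{s_i<\infty\}$ let $\hat u_i$ be the control with $v=-R^{-1}\varphi\lambda$. Then \eqref{weq} is solved by
\[
w=-\xi_s\lambda,\qquad \tilde z=-\xi_s\lambda\,(\theta\e_i+s\nu_i).
\]
Indeed, $\tilde z^\perp$ is zero or lies on the relevant ray of Definition \ref{slope}, so $g_i(\tilde z)=-(\theta^2+s^2)\xi_s\lambda$, while $\dot\xi_s=-(2C+\theta^2+s^2)\xi_s-R^{-1}\varphi^2$. The deposit is $Y_i-\xi_s(0)\Lambda(Y_i)$, which tends to $y_i^*$ in $L^2$.

On $\{s_i=\infty\}$, the control $u_i^*$ coincides with the individual control given by $v=0$, whose deposit is $Y_i$. Let $\hat u_i$ be given there by Lemma \ref{pump}, applied for each sign, with $\Delta=-Y_i$. Its deposit is $0=y_i^*$. Altogether $\|\hat u_i-u_i^*\|\to0$, and \eqref{square} gives $\bar J_i(\hat u_i)\to V(m)$.

\emph{Step 3:} (i) \emph{and} (ii) \emph{under} (H3b). Write $\pi=\Pi(y^f(0;u))$. Then $\pi(y(0)-\pi)\ge0$. This is trivial if $\Pi=0$, and otherwise it follows from the comparison $y(0)\ge y^f(0;u)$. Hence
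\[
\bar J_i(u)\ge I(u;m)+\frac{N_0}2\E|y(0)-\pi|^2 .
\]
Since $\E|\pi-y_i^*|^2\le c\|u-u_i^*\|^2$, assertion (i) follows from \eqref{strong}. The frozen deposit of the individual control $u_i^*$ is $y^f(0;u_i^*)$. Applying Lemma \ref{pump} with $\Delta=y_i^*-y^f(0;u_i^*)$ gives (ii). Here $\Delta\ge0$ if $\Pi(y)=y^+$, and both signs are allowed if $\Pi=0$.

\emph{Step 4:} (iii). By (ii), we may replace $\hat x_i$ by the frozen state $x_i^*$ of $u_i^*$. Under (H3b) these states are i.i.d. Under (H3a),
\[
dx_i^*=\big(\mathbb Ax_i^*+Fm-R^{-1}B^2\gamma-R^{-1}B\varphi\lambda_i^{s_i,\nu_i}\big)dt+\sigma x_i^*dW_i .
\]
The averages of the initial values and of the martingale terms have variance $O(1/N)$, so it remains to treat the average of the $\lambda_i^{s_i,\nu_i}$. Put $h_i=\theta\e_i+s_i\nu_i$, with $h_i=0$ on $\{s_i=\infty\}$. Conditioning on $\mathcal F_0$ gives
\[
e^{-2Ct}\,{\rm Var}\Big(\frac1N\sum_i\lambda_i^{s_i,\nu_i}(t)\Big)=\frac{{\rm Var}\,\Lambda(Y_1)}N+\frac1{N^2}\sum_{i,j}\E\Big[\Lambda(Y_i)\Lambda(Y_j)\big(e^{t\,h_i\cdot h_j}-1\big)\Big].
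\]
The $(i,j)$ term is at most $c'\,{\rm ess\,sup}\,|h_i\cdot h_j|$ in absolute value. The average of these bounds tends to zero by (H4) and the inequality $\sum_i|\e_i\cdot\nu_j^\pm|\le\sqrt N$. \hfill$\Box$

\begin{remark}\label{four}\rm
Consider the generator of Remark \ref{examples}(1). Then $u_i^*$ solves the usual one-noise limiting problem, with generator $\theta z$, after $y^2$ is replaced by
\[
1_{\{s_-=0\}}(y^+)^2+1_{\{s_+=0\}}(y^-)^2 .
\]
Indeed, on $\{s_i=\infty\}$ the choice $v=0$ minimizes \eqref{square}, and its deposit $Y_i$ is not penalized. On $\{s_i=0\}$ the new convex penalty has the same tangent at $y_i^*$ as $y^2$, so the lower bound of Step 1 applies without its last term. This gives the four games of the Introduction. For this generator the only error in Steps 1 and 2 is \eqref{pumpest}, with $g_i(a_i)$ and $|a_i|^2$ both of order $N$. Hence $\rho_N=O(1/N)$ if $\E|x_{10}|^3<\infty$.
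\end{remark}

\section{The Consistency Condition System}

The consistency condition is $m=\T m$. Under (H3a) it consists of \eqref{odes} and
\begin{equation}\label{CC}
\dot m=(\mathbb A+F)m-R^{-1}B^2\gamma-R^{-1}B\varphi e^{Ct}\bar\lambda,\quad m(0)=x_0,\qquad \bar\lambda=\E\Lambda\big(\zeta(0)x_{10}+\tau(0)\big).
\end{equation}
For $\theta=s_-=s_+=0$ this is the system of \cite{HWX}. For $s_-=s_+=\infty$ it is the system of the purely forward game. For $s_-\ne s_+$ the function $\Lambda$ has a kink, and the system can depend on the initial law beyond its mean.

We call the forward game \emph{nondegenerate} if the linear boundary value problem for $(m,\gamma)$ with $\bar\lambda=0$ has exactly one solution. In that case, when $\bar\lambda$ is treated as a free parameter, the equations for $(m,\gamma,\tau)$ have a unique solution, which is affine in $\bar\lambda$. We write $\tau(0)=\tau_0-\omega\bar\lambda$.

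\begin{theorem}\label{cc}
{\rm(i)} There is $\varkappa_0>0$, depending only on $A,B,C,D,H,K,\sigma,Q,R,N_0,T,\ell$, such that $m=\T m$ has a solution whenever $\varkappa\le\varkappa_0$.

{\rm(ii)} Assume {\rm(H3a)} and that the forward game is nondegenerate. If
\[
\big(1+\omega n(s_-)\big)\big(1+\omega n(s_+)\big)>0,
\]
there is exactly one solution. If this product is negative, there is a threshold such that there are exactly two solutions when $\tau_0$ lies strictly on one side of it, and none when $\tau_0$ lies strictly on the other side.
\end{theorem}
{\it Proof.} (i) Under (H3a), the functions $\gamma$ and $\tau$ are $c\varkappa$-Lipschitz in $m$ for the uniform norm, and $\Lambda$ is $N_0$-Lipschitz. So $\T$ is a contraction for small $\varkappa$.

Under (H3b), the standard estimates give $|I(u;m)^{1/2}-I(u;m')^{1/2}|\le c\varkappa\|m-m'\|$ for all $u$. With \eqref{strong}, this shows that $u_i^*$, and hence $\T m$, depends continuously on $m$. Since $\frac R2\|u_i^*\|^2\le I(0;m)$, it also gives $\|u_i^*\|+\|\T m\|_\infty\le c'+c\varkappa\|m\|_\infty$, with $c'$ independent of $m$. For small $\varkappa$, therefore, $\T$ maps a closed ball of $C([0,T])$ into itself. The derivatives of the functions in the image are bounded in $L^2$, so the image is relatively compact. Schauder's theorem applies.

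(ii) The solutions correspond bijectively to the roots $r=\tau(0)$ of
\[
\Psi(r):=r+\omega\,\E\Lambda\big(\zeta(0)x_{10}+r\big)=\tau_0 .
\]
The function $\Psi$ is convex or concave. Its asymptotic slopes are $1+\omega n(s_+)$ at $-\infty$ and $1+\omega n(s_-)$ at $+\infty$. If they have the same sign, $\Psi$ is a strictly monotone bijection of $\mathbb R$. If they have opposite signs, $\Psi$ or $-\Psi$ is convex and coercive, and the threshold is the extreme value of $\Psi$. \hfill$\Box$

\begin{remark}\label{two}\rm
Take $A=C=F=H=K=Q=0$, $B=D=R=N_0=T=1$ and $g_i(z)=k|z^\perp|_1$ with any $k>0$. The scalar equation is $r+\frac L4r^+=Lx_0$. For $L<-4$ it has two roots if $x_0>0$ and none if $x_0<0$. With $k=0$ the equation is $(1+\frac L4)r=Lx_0$, which has one root.
\end{remark}

\section{$\epsilon$-Nash Equilibrium Analysis}

\begin{definition}
A profile $u\in\U^N$ is an $\epsilon$-Nash equilibrium if $J_i(u)\le J_i(u_i',u_{-i})+\epsilon$ for all $i$ and all $u_i'\in\U$. A sequence of profiles, indexed by infinitely many $N$, is asymptotically Nash if its members are $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. It is decentralized if
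\[
u_i(t)=G(t)x_i(t)+b_i^N(t),
\]
where $G$ is a fixed bounded deterministic function, $b_i^N$ is $\mathcal F_t^i$-progressive, and $\sup_{i,N}\|b_i^N\|<\infty$.
\end{definition}
The strategies of \cite{HWX} are decentralized in this sense, with $G=-R^{-1}B\beta$. So are all $L^2$-bounded open-loop strategies based on the agent's own data, with $G=0$. We state the three main results first.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)} and let $m\in C([0,T])$ be deterministic.

{\rm(a)} If an asymptotically Nash sequence satisfies $\|x^{(N)}-m\|\to0$, then $m=\T m$ and
\[
J_i(u)\to V(m),\qquad \E|y_i(0)-y_i^*|^2\to0,\qquad \inf_{u^*\in\mathcal O_i}\|u_i-u^*\|\to0 .
\]

{\rm(b)} If {\rm(H4)} holds and $m=\T m$, there is an asymptotically Nash sequence, defined for all $N$, with $\|x^{(N)}-m\|\to0$.
\end{theorem}

\begin{theorem}\label{conv}
Assume {\rm(H1)}, {\rm(H2)}, and either {\rm(H3a)} with $s_\pm\in\{0,\infty\}$ or {\rm(H3b)} with $K\sigma=0$. There is $\varkappa_1>0$, depending on the same data as $\varkappa_0$, such that for $\varkappa\le\varkappa_1$ the consistency condition has a unique solution $m$. Moreover, for all large $N$ and all $\epsilon\ge0$, every $\epsilon$-Nash equilibrium satisfies
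\[
\|x^{(N)}-m\|^2+\max_i\Big(\|u_i-u_i^*\|^2+\E|y_i(0)-y_i^*|^2\Big)\le c'\Big(\epsilon+\rho_N+\frac1N\Big).
\]
\end{theorem}

\begin{theorem}\label{decentral}
Assume {\rm(H1)}, {\rm(H2)} and {\rm(H3a)}. Suppose that $\zeta(0)\ne0$ and that the support of $x_{10}$ is unbounded above and below. Then a decentralized asymptotically Nash sequence exists if and only if $s_-=s_+=0$ and the consistency condition has a solution.
\end{theorem}

Thus, under these hypotheses, decentralization fails for every $h\not\equiv0$ in Remark \ref{examples}(1). It also fails for $k|z^\perp|$, however small $k>0$ is. The proofs rest on three lemmas.

\begin{lemma}\label{one}
If the profiles $u$ and $u'$ differ only in the $i$th control, their state-averages satisfy $\|x'^{(N)}-x^{(N)}\|\le\frac cN\|u_i'-u_i\|$.
\end{lemma}
{\it Proof.} Variation of constants gives
\[
x_j'(t)-x_j(t)=\int_0^t\Phi_j(t,t')\big[B(u_j'-u_j)+F(x'^{(N)}-x^{(N)})\big](t')\,dt',
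\]
where the fundamental solution $\Phi_j(t,t')$ is independent of $\mathcal F_{t'}$ and bounded in $L^2$. Take $L^2(\Omega)$ norms by Minkowski's inequality, average over $j$, and apply Gronwall's inequality. \hfill$\Box$

\begin{lemma}\label{transfer}
Fix $m$, and let $\hat u_i$ be as in Proposition \ref{frozen}.

{\rm(i)} For each profile $u$ and each $i$ there is $\check u_i\in\U$ whose frozen deposit equals the true deposit $y_i(0)$, and whose frozen state $\check x_i$ satisfies
\[
\|\check u_i-u_i\|+\|\check x_i-x_i\|+\big|\bar J_i(\check u_i)^{1/2}-J_i(u)^{1/2}\big|\le c\varkappa\|x^{(N)}-m\| .
\]

{\rm(ii)} Let $\mathcal I$ be a set of agents, and let the controls of the remaining agents be given. These can be completed to a profile $u'$ such that, for $i\in\mathcal I$, the true deposit equals the frozen deposit of $\hat u_i$, and
\[
\|u_i'-\hat u_i\|+\big|J_i(u')^{1/2}-\bar J_i(\hat u_i)^{1/2}\big|\le c\varkappa\|x'^{(N)}-m\|,\qquad
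\E|x_i'(t)-\hat x_i(t)|^2\le c\,\E\int_0^t|x'^{(N)}-m|^2dt' .
\]
\end{lemma}
{\it Proof.} We use Lemma \ref{steer} with $p=q=r=0$. For (i), take $M=x^{(N)}$ and $\delta=m-x^{(N)}$. For (ii), let each $i\in\mathcal I$ use $u_i'=\hat u_i+\mu_i$. Here $\mu_i$ is given by \eqref{mu}, with $z$ the frozen integrand of $\hat u_i$, $\chi=x_i'-\hat x_i$ and $\delta=x'^{(N)}-m$. The $N$ forward equations then form a Lipschitz system of SDEs, which has a unique solution. Lemma \ref{steer}, with $M=m$, applies to each $i\in\mathcal I$.

In both parts the deposits agree, and the bounds on controls and states follow from \eqref{steerest}. The square root of the cost is a seminorm of the triple formed by the tracking error, the control and the deposit. The bounds on costs therefore follow from the triangle inequality. \hfill$\Box$

\begin{lemma}\label{criterion}
A sequence of profiles with $\|x^{(N)}-m\|\to0$ is asymptotically Nash if and only if $\max_iJ_i(u)\le V(m)+o(1)$.
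\end{lemma}
{\it Proof.} Suppose the sequence is asymptotically Nash. Let $u'$ be the deviation given by Lemma \ref{transfer}(ii) for $\mathcal I=\{i\}$. Put $\delta=x^{(N)}-m$ and $\delta'=x'^{(N)}-m$. By Lemma \ref{one},
\[
\|\delta'\|\le\|\delta\|+\frac cN\big(\|u_i\|+\|\hat u_i\|+\|\delta'\|\big).
\]
Since $\|u_i\|\le cJ_i(u)^{1/2}$ and $\|\hat u_i\|\le c'$, for large $N$ we obtain
\[
J_i(u)^{1/2}\le J_i(u')^{1/2}+\epsilon_N^{1/2}\le\big(V(m)+\rho_N\big)^{1/2}+c\|\delta\|+\frac{c'}N\big(1+J_i(u)^{1/2}\big)+\epsilon_N^{1/2}.
\]
This gives $J_i(u)\le V(m)+o(1)$.

Conversely, suppose this bound holds. It suffices to consider deviations $u'=(u_i',u_{-i})$ with $J_i(u')\le J_i(u)$. For these $\|u_i\|+\|u_i'\|\le c'$, so $\|x'^{(N)}-m\|\to0$ uniformly, by Lemma \ref{one}. Proposition \ref{frozen}(i) shows that $\bar J_i\ge V(m)-\rho_N$ on $\U$. Lemma \ref{transfer}(i), applied to $u'$, then gives $J_i(u')\ge V(m)-o(1)$. \hfill$\Box$

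\medskip
\noindent\emph{Proof of Theorem} \ref{main}. (a) By Lemmas \ref{criterion} and \ref{transfer}(i), $\bar J_i(\check u_i)\le V(m)+o(1)$. Proposition \ref{frozen}(i) and Lemma \ref{transfer}(i) now give the three limits. They also show that $x_i$ is within $o(1)$ of the frozen state of an element of $\mathcal O_i$, whose mean is $\T m$. Hence $\|\E x^{(N)}-\T m\|\to0$, and so $m=\T m$.

(b) Let $u'$ be given by Lemma \ref{transfer}(ii) with $\mathcal I=\{1,\dots,N\}$, and put $\psi(t)=\E\int_0^t|x'^{(N)}-m|^2dt'$. Then
\[
\psi(t)\le2\Big\|\frac1N\sum_i\hat x_i-m\Big\|^2+c\int_0^t\psi(t')\,dt' .
\]
By Proposition \ref{frozen}(iii) and Gronwall's inequality, $\psi(T)\to0$. Consequently $J_i(u')\le V(m)+o(1)$, and Lemma \ref{criterion} completes the proof. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem} \ref{conv}. Take $\varkappa\le\min(1,\varkappa_0)$ and a solution $m$ from Theorem \ref{cc}(i). Here $\mathcal O_i=\{u_i^*\}$, and the frozen states $x_i^*$ are i.i.d.\ with mean $m$.

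The bracket in \eqref{mu} equals $\theta K\sigma\chi$ or $0$. So for $p=q=r=0$ the pair $(\chi,\mu)$ is a linear function of $\delta$ alone, say $(\mathcal X\delta,\mathcal K\delta)$. Define the following maps from $\U$ to $\U^2$, where $x$ is the frozen state of $u$:
\[
\mathcal R(u)=\big(\sqrt Q(x-Sm-\eta),\sqrt R\,u\big),\qquad \mathcal L\delta=\big(\sqrt Q(\mathcal X\delta-S\delta),\sqrt R\,\mathcal K\delta\big).
\]
The map $\mathcal R$ is $c$-Lipschitz, and $\mathcal X,\mathcal K,\mathcal L$ have norm at most $c\varkappa$.

Let $u$ be an $\epsilon$-Nash equilibrium. Take $\check u_i$ from Lemma \ref{transfer}(i), and $u',\delta,\delta'$ as in the proof of Lemma \ref{criterion}. Then $u_i=\check u_i+\mathcal K\delta$ and $u_i'=\hat u_i+\mathcal K\delta'$, and
\begin{align*}
J_i(u)&=\bar J_i(\check u_i)+\langle\mathcal R(\check u_i),\mathcal L\delta\rangle+\tfrac12\|\mathcal L\delta\|^2,\\
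J_i(u')&=\bar J_i(\hat u_i)+\langle\mathcal R(\hat u_i),\mathcal L\delta'\rangle+\tfrac12\|\mathcal L\delta'\|^2 .
\end{align*}
Put $d=\|\check u_i-\hat u_i\|$. Lemma \ref{one} gives $\|\delta'-\delta\|\le\frac cN(d+\|\delta'-\delta\|)$, so $\|\delta'-\delta\|\le cd/N$ for large $N$. The Nash inequality then yields
\begin{align*}
\bar J_i(\check u_i)-\bar J_i(\hat u_i)
&\le\epsilon+\langle\mathcal R(\hat u_i)-\mathcal R(\check u_i),\mathcal L\delta\rangle+\langle\mathcal R(\hat u_i)+\mathcal L\delta,\mathcal L(\delta'-\delta)\rangle+\tfrac12\|\mathcal L(\delta'-\delta)\|^2\\
&\le\epsilon+c\varkappa d\|\delta\|+\frac{c'd}N+\frac{cd^2}{N^2}.
\end{align*}
Let $E_i=\|\check u_i-u_i^*\|^2+\E|y_i(0)-y_i^*|^2$. By Proposition \ref{frozen}, $E_i\le c(\bar J_i(\check u_i)-\bar J_i(\hat u_i)+2\rho_N)$ and $d^2\le2E_i+2\rho_N$. Young's inequality gives, for large $N$,
\begin{equation}\label{Ei}
E_i\le c\varkappa^2\|\delta\|^2+c'\big(\epsilon+\rho_N+N^{-2}\big).
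\end{equation}
Now $\delta=\frac1N\sum_i(x_i-x_i^*)+\big(\frac1N\sum_ix_i^*-m\big)$ and $\|x_i-x_i^*\|^2\le c(E_i+\varkappa^2\|\delta\|^2)$. Therefore
\[
\|\delta\|^2\le c\varkappa^2\|\delta\|^2+c'\big(\epsilon+\rho_N+N^{-1}\big).
\]
Choose $\varkappa_1$ so that $c\varkappa_1^2\le\frac12$. The estimate follows from this inequality, \eqref{Ei} and Lemma \ref{transfer}(i). Finally, by Theorem \ref{main}(b), any other solution of the consistency condition is the limit of an asymptotically Nash sequence. By the estimate it equals $m$. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem} \ref{decentral}. \emph{Sufficiency.} Let $s_\pm=0$ and $m=\T m$, and let each agent use the individual control $u_i^*$. Its frozen solution $(x^*,y^*,z^*)$ has $(z^*)^\perp=0$ and cost $V(m)$. The law of large numbers and Gronwall's inequality give $\|x^{(N)}-m\|\to0$. By (H3a),
\[
|g_i(z_i)-g_i(z^*)|\le\big(|\theta|+s_+^N+s_-^N\big)|z_i-z^*|,
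\]
so the $L^2$ estimate for the difference of the two backward equations holds uniformly in $N$. Hence $J_i\to V(m)$, and Lemma \ref{criterion} applies. This direction is essentially the argument of \cite{HWX}.

\emph{Necessity.} Take a decentralized asymptotically Nash sequence, and write $b_j=b_j^N$. Then
\[
dx^{(N)}=\Big[(A+BG+F)x^{(N)}+\frac BN\sum_jb_j\Big]dt+\frac\sigma N\sum_jx_j\,dW_j .
\]
The $x_j$ have bounded second moments and the $b_j$ are independent, so $\|x^{(N)}-\E x^{(N)}\|^2=O(1/N)$. The functions $\E x^{(N)}$ are bounded and equicontinuous. Along a subsequence, therefore, $\|x^{(N)}-m\|\to0$ for some $m\in C([0,T])$.

Consider agent $1$. Let $\tilde x$ be its frozen state under $\tilde u=G\tilde x+b_1$, and let $\tilde v=\tilde u+R^{-1}B(\beta\tilde x+\gamma)$. These processes are $\mathcal F^1_t$-adapted, and $\|\tilde u-u_1\|\to0$. By Theorem \ref{main}(a) there are directions $\nu=\nu^N$ such that
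\begin{equation}\label{forced}
\|\tilde v+R^{-1}\varphi\lambda_1^{s_1,\nu}\|\to0,\qquad \E|y_1(0)-y_1^*|^2\to0 .
\end{equation}
By hypothesis $Y_1$ is unbounded above and below. We show that $s_-=0$ by working on $\Omega_+=\{Y_1>0\}$. The same argument on $\{Y_1<0\}$ gives $s_+=0$.

Suppose first that $0<s_-<\infty$. The Brownian motion $W^\nu$ is independent of $\mathcal F_T^1$, so $\E[\lambda_1^{s_-,\nu}(t)|\mathcal F^1_T]=\lambda_1^{0,\nu}(t)$. Since $\tilde v$ is $\mathcal F_T^1$-measurable, the first norm in \eqref{forced} is at least
\[
R^{-1}\big\|1_{\Omega_+}\varphi\,(\lambda_1^{s_-,\nu}-\lambda_1^{0,\nu})\big\| .
\]
This number does not depend on $N$ or $\nu$. It is positive because $\varphi(T)\ne0$ and $n(s_-)>0$. This contradicts \eqref{forced}.

Suppose now that $s_-=\infty$. Then \eqref{forced} says that $\tilde v$ and $y_1(0)$ tend to zero in $L^2$ on $\Omega_+$. We use \eqref{weq} for the true system, in which $M=x^{(N)}$ and $v=\tilde v+(G+R^{-1}B\beta)(x_1-\tilde x)$. By (H2), $g_1(\tilde z)=\vartheta\cdot\tilde z$ for a progressive $\vartheta$ with $|\vartheta^j|\le\ell$ for all $j$: take $\vartheta^j=g_1(\tilde z)\,{\rm sgn}(\tilde z^j)/|\tilde z|_1$ where $\tilde z\ne0$, and $\vartheta=0$ elsewhere. Let $\mathbb Q$ be the Girsanov measure under which $W-\int_0^\cdot\vartheta\,dt$ is a Brownian motion, and write $\E_0^{\mathbb Q}=\E^{\mathbb Q}[\,\cdot\,|\mathcal F_0]$. For each $N$ its density is square integrable. Hence
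\begin{equation}\label{Qrep}
y_1(0)-Y_1=\E_0^{\mathbb Q}\int_0^Te^{Ct}\big[\varphi v+(F\zeta+L)(x^{(N)}-m)\big]dt .
\end{equation}
We claim that every nonnegative $X\in L^2(\mathcal F_T^j)$ satisfies
\begin{equation}\label{marginal}
\E_0^{\mathbb Q}X\le e^{\ell^2T/2}\,\E[X^2|x_{j0}]^{1/2}.
\end{equation}
To see this, solve $-dU=\ell|Z|dt-Z\,dW_j$, $U(T)=X$, in the filtration $\mathcal F^j_t$. Since $|\vartheta^j|\le\ell$, the process $U$ is a $\mathbb Q$-supermartingale, so $\E_0^{\mathbb Q}X\le U(0)$. Under the original measure $e^{\ell^2t}U^2$ is a submartingale, which bounds $U(0)$ and proves \eqref{marginal}.

Under $\mathbb Q$, the linear coefficient in the drift of $x_j$ is $A+BG+\sigma\vartheta^j$, which is bounded uniformly in $j$ and $N$. Variation of constants gives
\[
\E_0^{\mathbb Q}|x_j(t)|\le c'\Big(|x_{j0}|+\E_0^{\mathbb Q}\int_0^T|b_j|\,dt'+\int_0^t\E_0^{\mathbb Q}|x^{(N)}|\,dt'\Big).
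\]
Average over $j$, and use \eqref{marginal} and Gronwall's inequality. This yields
\[
\E_0^{\mathbb Q}|x^{(N)}(t)|\le c'\,\Xi_N,\qquad \Xi_N=\frac1N\sum_j\Big(|x_{j0}|+\E\Big[\int_0^Tb_j^2dt\,\Big|\,x_{j0}\Big]^{1/2}\Big).
\]
The difference $x_1-\tilde x$ starts at zero and is forced by $F(x^{(N)}-m)$. In the same way, then, $\E_0^{\mathbb Q}|x_1(t)-\tilde x(t)|\le c'(1+\Xi_N)$. Insert these bounds in \eqref{Qrep} and apply \eqref{marginal} to $\int_0^T|\tilde v|dt$:
\[
|y_1(0)-Y_1|\le c'(1+\Xi_N)+c'\,\E\Big[\int_0^T\tilde v^2dt\,\Big|\,x_{10}\Big]^{1/2}.
\]
The summands of $\Xi_N$ are independent and bounded in $L^2$, so $\Xi_N$ has bounded mean and vanishing variance. On $\Omega_+$, both $y_1(0)$ and the last term tend to zero in probability. Thus $Y_1$ is almost surely bounded by a constant on $\Omega_+$, which is a contradiction.

Hence $s_-=s_+=0$, and $m=\T m$ by Theorem \ref{main}(a). \hfill$\Box$

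\begin{remark}\rm
(1) In the verification in \cite{HWX}, the agents who do not deviate keep their feedback laws rather than their control processes. Theorem \ref{decentral} also holds under that convention. In Lemma \ref{one} one replaces $A$ by $A+BG$ for $j\ne i$, and the proofs of Lemmas \ref{transfer} and \ref{criterion} are unchanged.

(2) Assumption (H4) cannot be dropped from Theorem \ref{main}(b). Take $F=L=S=0$, $B\ne0$, $\E Y_1\ne0$ and $g_i(z)=s\,\nu_i\cdot z$, where $0<s<\infty$ and $\nu_i=(N-1)^{-1/2}\sum_{j\ne i}\e_j$. The map $\T$ is constant, so it has a fixed point. In Step 1 of Proposition \ref{frozen} one may take $\nu=\nu_i$ for every control, so asymptotically Nash controls are close to $u_i^{\nu_i}$. All the $W^{\nu_i}$ are close to the single Brownian motion $N^{-1/2}\sum_jW_j$. It enters \eqref{opt} as a common noise, and the state-average remains random.
\end{remark}

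\section{Conclusions}

Under (H1)--(H3), pricing the noises of the other agents affects the forward-backward mean field game through two slopes of the generator. A zero slope leaves the penalty on the deposit unchanged on the corresponding side, and an infinite slope removes it. A finite positive slope weakens it and makes the agents bet on foreign noise. Under the hypotheses of Theorem \ref{decentral}, decentralized strategies survive only when both slopes vanish.

Three cases are not settled here. The first is $D+KB=0$, where Lemma \ref{steer} is not available. The second is a nonlinear price of the agent's own noise combined with a finite positive slope, as for $g_i(z)=k|z|$. The third is the description of all random limits of the state-average, which can occur even though the model has no common noise.

\end{document}
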